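# FedSift: Soft Clustered Federated Learning at the Optimal Error Floor

Claude

*Autonomous unpublished manuscript*

## Abstract

In soft clustered federated learning, each client samples from its own mixture of $S$ source distributions, and the server seeks the risk minimizer of every source. Ruan and Joe-Wong proved that, from a good initialization and under a similarity assumption, the squared gradient norms of **FedSoft** converge to a floor of $O(p\Delta^2)$. Here $p$ measures the probability of misclassifying an example, and the distances between optimal models lie in $[\delta,\Delta]$. We determine the best possible floor. For convex or smooth losses it is of order $p^2\delta^2$. For small $p$, our algorithm **FedSift** reaches this order at a linear rate, in polynomial time, from an arbitrary starting point and without any similarity assumption. For unrestricted losses and a good initialization, the best floor is of order $p\delta^2$. In both cases, a costlier aggregation rule matches our lower bound in every parameter up to an absolute constant.

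## 1 Introduction

Clustered federated learning (FL) handles heterogeneous clients by training one model for each of a few source distributions. In its *hard* form, all data of a client come from one source, so a client with enough data can identify its cluster. In the *soft* form (Marfoq et al. 2021; Ruan and Joe-Wong 2022), a client mixes several sources. Membership then belongs to individual examples, and additional data do not remove the uncertainty about it. Training therefore stops at an error floor.

The main theorem of Ruan and Joe-Wong (2022, Theorem 4 and Corollary 1) bounds the time-averaged squared gradient norm of each cluster risk by $O(1/T)+O(p\Delta^2)$. Since $p$ scales as $\delta^{-4}$, the floor is $O(\Delta^2/\delta^4)$. This leaves two problems open. First, *the floor has no matching lower bound*, and it deteriorates when a cluster moves away from the others. Second, *the hypotheses are restrictive*. The models must start near their targets, and the sub-problems on each client must have similar solutions.

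We address both problems through one observation. The variance bound that controls misclassification also controls the gradient noise of a convex or smooth loss, and gives it fourth-power tails. Rare misclassified examples then carry little gradient mass. The same fact lets the server detect and separate clusters that are being trained together.

Our *contributions* are summarized below. The risks are $\mu$-strongly convex and $L$-smooth on $\mathbb R^d$, $\kappa=L/\mu$, and every cluster supplies at least a fraction $\pi$ of the pooled data.

| Method | Start | Sample loss | Floor | Cost |
|---|---|---|---|---|
| FedSoft (needs similarity) | warm | any | $O(p\Delta^2)$ | proximal solves |
| FedSift, Mean rule | arbitrary | convex or $L$-smooth | $O(L\mu\delta^2p^2/\pi^{2})$ | polynomial |
| FedSift, Clip rule | arbitrary | convex or $L$-smooth | $\Theta(L\mu\delta^2p^2/\pi^{3/2})$ | exponential in $d$ |
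| FedSift, Difference rule | warm | any | $\Theta(L\mu\delta^2p/\pi^{1/2})$ | exponential in $d$ |

The last three rows hide only absolute constants, and $\Theta$ indicates a matching lower bound for all algorithms. A warm start requires $p\lesssim\pi$, and an arbitrary start requires $p\lesssim\pi^2/(\kappa^2S^6)$. For convex or smooth losses, the dependence on the cluster geometry thus improves from $\Delta^2/\delta^4$ to the optimal $1/\delta^6$.

## 2 Related Works

Earlier results fall into three groups.

The first concerns hard clustering. **IFCA** (Ghosh et al. 2020) alternates minimum-loss assignment with gradient steps from a warm start. The misclassification lemma of FedSoft is taken from its analysis. **CFL** (Sattler, Müller, and Samek 2020) recursively bipartitions clients by their gradients, an idea that we apply to single examples. Werner et al. (2023) also cluster client gradients. For means at distance $\delta$ with variance $\nu^2$, they prove a lower bound of order $\nu^4/\delta^2$. Part (c) of our Theorem 4 extends their two-point construction to ill-conditioned risks.

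The second group allows mixed data. **FedEM** (Marfoq et al. 2021) converges to a stationary point of a mixture likelihood. **FedSPD** (Lin, Yağan, and Joe-Wong 2025) is closest to our second phase, since it trains each model on the examples assigned to it. Its theorem reaches any accuracy, but assumes unbiased cluster gradients and iterates that stay near the optima. We bound the bias and show that it cannot be removed. Ding et al. (2024) and Ghosh (2026) analyze Lloyd-type and EM iterations for strongly convex sample losses. Their targets minimize a minimum or soft-minimum loss, and in general differ from the minimizers of the source risks.

The third group supplies our tools. Spectral projection and recursive splitting come from mixture learning (Vempala and Wang 2004; Achlioptas and McSherry 2005; Diakonikolas, Kane, and Stewart 2018). Kumar and Kannan (2010) follow a spectral step with Lloyd iterations to estimate means. Charikar, Steinhardt, and Valiant (2017) obtain lists of approximate risk minimizers from bounded gradient covariance. Descent with robustly estimated gradients appears in Prasad et al. (2020), and our Clip rule is a variant of the trimmed mean of Lugosi and Mendelson (2021). A robust estimator that used only the gradient covariance would give a floor of order $p^{3/2}$ here. The order $p^2$ needs the stronger tail bound of Lemma 1.

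## 3 Formulation and Algorithm

**Mixture of distributions.** Let $\mathcal P_1,\dots,\mathcal P_S$ be distributions of examples $z$, where $S\ge2$. For a loss $l(w;z)$, define
$$F_s(w)=\mathbb E_{z\sim\mathcal P_s}\,l(w;z),\qquad c_s^*=\operatorname{argmin}F_s,\qquad F_s^*=F_s(c_s^*).$$
We suppose that $\|c_s^*-c_j^*\|\ge\delta$ for $s\ne j$. Client $k$ samples from $\sum_su_{ks}\mathcal P_s$ with unknown weights $u_{ks}$. Estimates of the $c_s^*$ are called *centers*.

In each round, the selected clients together draw a fresh batch of $B$ independent examples from their pooled distribution $Q=\sum_s\pi_s\mathcal P_s$. The weights $\pi_s$ may change between rounds and depend on the past. We write $\hat Q$ for the empirical distribution of the batch. Fresh batches, as in the analysis of IFCA, take the place of the exact client risks used for FedSoft.

The algorithm knows $S$, $\delta$ and the constants $\mu,L,\eta,\pi$ of Section 4. It has a starting point $w^0$ and a bound $E_0\ge\max_s(F_s(w^0)-F_s^*)$. We denote a subgradient of the loss by $g(w;z)$ and set
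$$D=\mu\delta^2,\qquad p=\frac{\eta^2}{D^2},\qquad \Phi=LDp^2=\frac{L\eta^4}{\mu^3\delta^6},\qquad \sigma^2=6\eta L .$$
The letter $C$ denotes a sufficiently large absolute constant.

**Aggregation rules.** Given centers $c_1,\dots,c_S$, let $A_s$ be the set of examples whose loss is smallest at $c_s$, with ties broken by index. The server forms an estimate $\hat g_s$ of $\nabla F_s(c_s)$ from the batch examples in $A_s$. Each rule below comes with a tolerance $\tau$. Put $\epsilon=192p/\pi$, and fix a $1/2$-net $\mathcal N$ of the unit sphere with $|\mathcal N|\le5^d$.

- **Mean.** Average the vectors $g(c_s;z)$. The tolerance is $\tau=800\sqrt\Phi/\pi$.
- **Clip.** Let $b=\sqrt{\eta L}\,\epsilon^{-1/4}$. For each $v\in\mathcal N$, clip the numbers $\langle g(c_s;z),v\rangle$ to within $4b$ of their median, and call the resulting average $a_v$. Let $\hat g_s$ minimize $\max_{v\in\mathcal N}|\langle\hat g_s,v\rangle-a_v|$. The tolerance is $\tau=70b\epsilon$.
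- **Difference.** Proceed as in Clip, with $b=\sqrt{\eta L}\,\epsilon^{-3/4}$ and with the numbers $(l(c_s+hv;z)-l(c_s;z))/h$, where $h=\sqrt{\eta/L}\,\epsilon^{1/4}$. Again $\tau=70b\epsilon$.

**Algorithm design.** Phase I maintains pairs $(A,w)$, each consisting of a set of examples and a model. At each step, either all clusters in $A$ have nearly the same gradient, or a gap between their gradients allows $A$ to be split. Phase II refines the resulting centers.

> **Algorithm 1: FedSift**
>
> Set $r=\sigma\sqrt{8/\pi}$, $\Lambda=\sqrt{2LE_0}+2\sigma\sqrt d$ and $\tau_0=\mu\delta/16$.
>
> **Phase I.** Open the pair (all examples, $w^0$). While there is an open pair $(A,w)$, do the following with $g=g(w;z)$.
>
> 1. From one batch, compute $\hat M=\mathbb E_{\hat Q}[gg^\top\mathbf 1\{\|g\|\le\Lambda\}]$ and its top $\min(S,d)$ orthonormal eigenvectors $v_i$. Put $\phi_i(z)=\langle g,v_i\rangle$.
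> 2. From a second batch, compute $H_i=\{x\in\mathbb R:\hat Q(z\in A,\ |\phi_i(z)-x|\le r)\ge\pi/2\}$.
> 3. If, for some $i$, a point $\theta\in[\min H_i,\max H_i]$ is farther than $2r$ from $H_i$, replace the pair by $(A\cap\{\phi_i\le\theta\},w)$ and $(A\cap\{\phi_i>\theta\},w)$.
> 4. Otherwise put $\hat g=\sum_i(\min H_i)v_i$. If $\|\hat g\|\le3\tau_0$, close the pair and output $w$ as a center. If not, set $w\leftarrow w-\hat g/L$.
>
> **Phase II.** In each round, compute $\hat g_s$ for every unfrozen center. If $\|\hat g_s\|\le3\tau$, freeze $c_s$. If not, set $c_s\leftarrow c_s-\hat g_s/L$. Frozen centers still take part in the assignment.

Under the Mean rule, Phase II costs a client $S$ loss evaluations and one gradient per example, and only per-cluster sums and counts are uploaded. Phase I costs at most $S$ gradients per example. Its server computation is an eigendecomposition followed by sorting.

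## 4 Convergence Analysis

We use four assumptions. All proofs are in the appendix.

**Assumption 1** (Strong convexity and smoothness). Each $F_s$ is $\mu$-strongly convex and $L$-smooth.

**Assumption 2** (Bounded loss fluctuation). For some $\eta>0$, we have $\operatorname{Var}_{\mathcal P_s}[l(w;z)-l(w';z)]\le\eta^2$ for every $s$ whenever $\|w-w'\|\le\delta$.

**Assumption 3** (Coverage). In every round, $\pi_s\ge\pi$ for all $s$. In particular, $S\le1/\pi$.

**Assumption 4** (Weakly convex losses). For all $w,w',z$,
$$l(w';z)\ge l(w;z)+\langle g(w;z),w'-w\rangle-\tfrac L2\|w'-w\|^2.$$

Assumption 1 is shared with FedSoft. The misclassification lemma that FedSoft imports rests on a uniform bound for $\operatorname{Var}l(w;z)$ (Ghosh et al. 2020). That bound implies Assumption 2, with $\eta$ equal to twice the bound on the standard deviation. For a fixed initialization margin, FedSoft's $p_\epsilon$ is then a constant multiple of our $p$.

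Assumption 3 places no restriction on individual clients. Suppose each cluster holds a fraction $2\pi$ of all data, and $K$ clients are drawn independently in proportion to their sizes. By Chernoff's bound, the assumption fails in a given round with probability at most $Se^{-K\pi/4}$.

Assumption 4 holds for every convex loss and every $L$-smooth loss. FedSoft does not make it, so we also treat the case where it fails.

Call the centers *good* if $F_s(c_s)-F_s^*\le D/32$ for every $s$. This follows from FedSoft's initialization condition with $\alpha_0=1/4$. Our first two results describe the gradient noise and the misclassified examples.

**Lemma 1** (Gradient noise). *Let Assumptions 1, 2 and 4 hold, with $p\le1$. Fix $w$ and a unit vector $v$, and let $X=\langle g(w;z)-\nabla F_s(w),v\rangle$ for $z\sim\mathcal P_s$. Then $\mathbb EX=0$ and $\mathbb EX^2\le\sigma^2$. For $\alpha\in[p,1]$, $b=\sqrt{\eta L}\,\alpha^{-1/4}$ and every event $A$ with $\mathcal P_s(A)\le\alpha$,*
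$$\mathbb E(|X|-b)_+^2\le2\alpha b^2,\qquad \mathbb E|X|\mathbf 1_A\le\sigma\alpha^{3/4}.$$

**Lemma 2** (Misclassification). *Let Assumptions 1 and 2 hold, and let the centers be good. For $j\ne s$,*
$$\mathcal P_j(A_s)\le64p,\qquad \mathcal P_j(A_s)\,\|\nabla F_j(c_s)-\nabla F_s(c_s)\|^2\le64pLD.$$

The second inequality is what removes $\Delta$. A distant cluster has a large gradient at $c_s$, but its examples are assigned to $c_s$ correspondingly less often.

**Theorem 1** (Bounded aggregation errors). *Let Assumptions 1–3 hold, together with Assumption 4 for the Mean and Clip rules. If $p\le\pi/3072$ and the centers are good, then for each $s$,*
$$\mathbb P\big(\|\hat g_s-\nabla F_s(c_s)\|>\tau\big)\le Cd/(Bp^2).$$

For a failure probability $\zeta\in(0,1)$, define
$$T_0=\lceil CS\kappa\log(2+\kappa E_0/D)\rceil,\qquad T_1=\lceil4\kappa\log(1/p)\rceil .$$
From now on we assume the following batch size, which we have not optimized:
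$$B\ge CS(T_0+T_1)\,\zeta^{-1}(d/p+E_0/\eta)^2.\tag{1}$$
If Phase I is skipped, $T_0$ and $E_0$ can be replaced by zero in (1).

**Theorem 2** (Initialization). *Let Assumptions 1–4 hold, and suppose that*
$$p\le\pi^2/(C\kappa^2S^6).\tag{2}$$
*From any $w^0$, with probability at least $1-\zeta/2$, Phase I ends within $T_0$ rounds and outputs exactly $S$ centers, which are good after relabeling.*

We can now state the main result.

**Theorem 3** (Convergence of centers). *Suppose that either*

1. *the hypotheses of Theorem 2 hold and both phases are run, or*
2. *the hypotheses of Theorem 1 hold for the initial centers and only Phase II is run.*

*With probability at least $1-\zeta$, after relabeling in case 1, the centers after $t$ rounds of Phase II satisfy, for all $s$ and $t$,*
$$\|\nabla F_s(c_s^t)\|^2\le LD\,e^{-t/(2\kappa)}+C\,LD\cdot
\begin{cases}p^2/\pi^{2}&\text{(Mean)},\\ p^2/\pi^{3/2}&\text{(Clip)},\\ p/\pi^{1/2}&\text{(Difference)}.\end{cases}$$
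*All centers freeze within $T_1$ rounds, after which the first term can be dropped.*

The next theorem shows that these floors come from the problem itself.

**Theorem 4** (Lower bounds). *Let $d\ge2$, $\kappa\ge4$, $\pi\le1/(2S)$ and $p\le\pi/3072$. Consider any randomized algorithm that is given the loss, the exact distribution of every client, and good initial centers. In each case below, there is an instance on which its output satisfies $\|\nabla F_1(\hat c_1)\|^2\ge\Psi/C$ with probability at least $1/2$.*

*(a) Assumptions 1–4 hold, and $\Psi=LDp^2/\pi^{3/2}$.*

*(b) Assumptions 1–3 hold, and $\Psi=LDp/\pi^{1/2}$.*

*(c) Assumptions 1, 2 and 4 hold, and $\Psi=LDp^2$. Here the client weights can be prescribed to within 1%, provided that $u_{k2}\ge p\,u_{k1}$ for all $k$.*

*All these instances satisfy $\operatorname{Var}l(w;z)\le\eta^2/4$ for every $w$. In (a) and (c), every sample loss is $\mu$-strongly convex and $L$-smooth.*

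Define the *optimal floor* of a class of instances as the infimum of the bounds on $\max_s\|\nabla F_s(\hat c_s)\|^2$ that some algorithm, with unlimited data, meets with probability $2/3$ on every instance.

**Corollary 1.** *In the parameter range of Theorem 4, and with good initial centers, the optimal floor is*
$$\Theta\!\left(\frac{L\eta^4}{\pi^{3/2}\mu^3\delta^6}\right)\ \text{under Assumptions 1–4},\qquad
\Theta\!\left(\frac{L\eta^2}{\pi^{1/2}\mu\delta^2}\right)\ \text{under Assumptions 1–3}.$$
*Under (2), the first formula also holds without initial centers, when the error is measured up to relabeling.*

Thus some regularity of the sample loss is necessary to improve the order $p$, and weak convexity is enough to square it. Part (c) shows that the order $p^2$ persists when the clients have diverse mixtures.

FedSoft itself does not attain these floors. Suppose the sources are point masses and all clients hold the same data. With exact local solves, all clients return the same model, so all centers coincide after one round. One of them is then at least $\delta/2$ from its target, however small $\eta$ is.

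The remainder in FedSoft's Theorem 4 contains a factor that vanishes when every client holds every cluster. This does not conflict with our lower bounds. At $c^t=c^*$, the right side of its similarity assumption is zero and the left side is positive for any mixed client, so that theorem does not apply there.

## 5 Conclusion

We have determined the optimal error floor for the centers in soft clustered FL. It does not depend on the largest distance between clusters. For convex or smooth losses it is quadratic in the misclassification parameter, and can be reached without a good initialization. Our polynomial-time rule is within a factor $O(\pi^{-1/2})$ of optimal. Whether this factor can be removed efficiently, and how far condition (2) can be relaxed, remain open.

## A Proof of Theorems

We use the standard consequences of Assumption 1,
$$\mu^2\|w-c_s^*\|^2\le2\mu(F_s(w)-F_s^*)\le\|\nabla F_s(w)\|^2\le2L(F_s(w)-F_s^*).\tag{3}$$
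We also use the DKW inequality (Massart 1990). It states that the empirical distribution function of $n$ i.i.d. variables is uniformly within $x$ of the true one, except with probability at most $2e^{-2nx^2}$.

### A.1 Proof of Lemma 1

The argument is a stochastic form of Landau's interpolation inequality. For $0<h\le\delta$, let $Y_\pm$ be $l(w\pm hv;z)-l(w;z)$ minus its mean, so that $\mathbb EY_\pm^2\le\eta^2$. Assumption 4 and the smoothness of $F_s$ give
$$\pm h\langle g,v\rangle\le Y_\pm+F_s(w\pm hv)-F_s(w)+\tfrac L2h^2\le Y_\pm\pm h\langle\nabla F_s(w),v\rangle+Lh^2 .$$
Thus $\pm X\le Lh+Y_\pm/h$. It follows that
$$\mathbb E(|X|-Lh)_+^2\le2\eta^2/h^2,\qquad|\mathbb EX|\le Lh.$$
Letting $h\to0$ gives $\mathbb EX=0$.

Now take $h=b/L$. This is allowed because $\alpha\ge p$ implies $h\le\sqrt{D/L}\le\delta$. Since $b^4=\eta^2L^2/\alpha$, we get $\mathbb E(|X|-b)_+^2\le2\alpha b^2$. The case $\alpha=1$ yields $\mathbb EX^2\le(1+\sqrt2)^2\eta L\le\sigma^2$. Finally, by Cauchy–Schwarz,
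$$\mathbb E|X|\mathbf 1_A\le b\alpha+\sqrt\alpha\sqrt{2\alpha b^2}\le\sigma\alpha^{3/4}.\qquad\blacksquare$$

### A.2 Proof of Lemma 2

By (3), good centers are within $\delta/4$ of their targets. Put $\rho=\|c_s-c_j^*\|\ge3\delta/4$ and $\Gamma=F_j(c_s)-F_j^*$. Then $\Gamma\ge\mu\rho^2/2\ge9D/32$.

Under $\mathcal P_j$, the variable $l(c_s;z)-l(c_j;z)$ has mean at least $\Gamma-D/32\ge8\Gamma/9$. The segment from $c_j$ to $c_s$ can be cut into $\lceil\rho/\delta+1/4\rceil\le8\rho/(3\delta)$ pieces of length at most $\delta$. The standard deviation of this variable is therefore at most $8\rho\eta/(3\delta)$. The variable is nonpositive on $A_s$, so Chebyshev's inequality gives
$$\mathcal P_j(A_s)\le\frac{9\rho^2\eta^2}{\delta^2\Gamma^2}\le\frac{18pD}{\Gamma}\le64p .$$
By (3),
$$\|\nabla F_j(c_s)-\nabla F_s(c_s)\|\le\sqrt{2L\Gamma}+\sqrt{2LD/32}\le\tfrac43\sqrt{2L\Gamma}.$$
Squaring and multiplying by $18pD/\Gamma$ proves the second claim. $\blacksquare$

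### A.3 Proof of Theorem 1

We start with a one-dimensional fact.

**Lemma 3.** *Let $\epsilon\le1/16$, and let $Y$ have mean $m$ with $\mathbb E(|Y-m|-b)_+^2\le2\epsilon b^2$. Suppose the distribution function of $\hat Y$ is uniformly within $2\epsilon$ of that of $Y$, and let $\theta$ be a median of $\hat Y$. Then the mean of $\hat Y$ clipped to $[\theta-4b,\theta+4b]$ is within $17b\epsilon$ of $m$.*

*Proof.* Markov's inequality gives $\mathbb P(|Y-m|>2b)\le2\epsilon$. So $\hat Y$ has mass at most $4\epsilon<1/2$ on either side of $[m-2b,m+2b]$. Hence $\theta$ lies in this interval, and the clipping interval contains it. Clipping therefore changes the mean of $Y$ by at most
$$\mathbb E(|Y-m|-2b)_+\le\frac{\mathbb E(|Y-m|-b)_+^2}{4b}\le\frac{b\epsilon}2 .$$
A clipped mean equals $\theta+4b$ minus the integral of the distribution function over the clipping interval. Passing from $Y$ to $\hat Y$ thus changes it by at most $8b\cdot2\epsilon$. $\square$

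By Lemma 2, $\mathcal P_s(A_s^c)\le64Sp\le1/2$, so $Q(A_s)\ge\pi_s/2$. By Chebyshev's inequality,
$$\hat Q(A_s)\ge\pi_s/4\tag{4}$$
except with probability $8/(B\pi)$.

**Mean rule.** Put $\xi=(g(c_s;z)-\nabla F_s(c_s))\mathbf 1_{A_s}$. Then $\hat g_s-\nabla F_s(c_s)=\mathbb E_{\hat Q}\xi/\hat Q(A_s)$. Note that $\sigma(64p)^{3/4}\le56\sqrt\Phi$.

Under $\mathcal P_s$, the gradient noise has mean zero. Applying Lemma 1 to $A_s^c$ in every direction gives
$$\|\mathbb E_{\mathcal P_s}\xi\|\le56S^{3/4}\sqrt\Phi.$$
For $j\ne s$, add and subtract $\nabla F_j(c_s)$. Lemmas 1 and 2 give
$$\|\mathbb E_{\mathcal P_j}\xi\|\le\sigma(64p)^{3/4}+\sqrt{64p\cdot64pLD}\le120\sqrt\Phi .$$
The same decomposition gives $\mathbb E_Q\|\xi\|^2\le2d\sigma^2+128pLD\le CdLD$. Hence $\|\mathbb E_{\hat Q}\xi-\mathbb E_Q\xi\|\le\sqrt\Phi$ except with probability $Cd/(Bp^2)$. Combining these bounds with (4) and $S\le1/\pi$,
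$$\|\hat g_s-\nabla F_s(c_s)\|\le4\big(56S^{3/4}+121/\pi\big)\sqrt\Phi\le\tau .$$

**Clip and Difference rules.** The other clusters contribute a fraction at most $128p/\pi$ of $Q(\cdot\mid A_s)$. Also, $\mathcal P_s(\cdot\mid A_s)$ is within $64p/\pi$ of $\mathcal P_s$ in total variation. So $Q(\cdot\mid A_s)$ is within $\epsilon\le1/16$ of $\mathcal P_s$.

Conditionally on the assignments, the batch examples in $A_s$ are i.i.d. from $Q(\cdot\mid A_s)$. By (4), there are at least $B\pi/4$ of them. Apply DKW to each $v\in\mathcal N$. The empirical distribution functions of the numbers used by the rule are all within $2\epsilon$ of their counterparts under $\mathcal P_s$, except with probability
$$\min\{1,\,2\cdot5^de^{-Bp^2}\}\le Cd/(Bp^2).$$

For Clip, Lemma 1 with $\alpha=\epsilon$ verifies the hypothesis of Lemma 3, with mean $\langle\nabla F_s(c_s),v\rangle$.

For Difference, we have $h\le\delta$, so the difference quotient has variance at most $\eta^2/h^2=\epsilon b^2$. Lemma 3 applies again. The mean of the quotient is within $Lh/2=b\epsilon/2$ of $\langle\nabla F_s(c_s),v\rangle$.

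In both cases $|a_v-\langle\nabla F_s(c_s),v\rangle|\le17.5\,b\epsilon$ on $\mathcal N$. The choice of $\hat g_s$ then gives $|\langle\hat g_s-\nabla F_s(c_s),v\rangle|\le35b\epsilon$ on $\mathcal N$. Since $\mathcal N$ is a $1/2$-net, the norm of the error is at most $70b\epsilon$. $\blacksquare$

### A.4 Proof of Theorem 2

Both phases use the following descent step.

**Lemma 4.** *Let $\|\hat g-\nabla F_s(w)\|\le\tau$. If $\|\hat g\|\le3\tau$, then $\|\nabla F_s(w)\|\le4\tau$. Otherwise $F_s(w)-F_s^*>2\tau^2/L$, and*
$$F_s(w-\hat g/L)-F_s^*\le e^{-1/(2\kappa)}(F_s(w)-F_s^*).$$

*Proof.* The first claim is the triangle inequality. In the second case $\|\nabla F_s(w)\|>2\tau$, and smoothness gives
$$F_s(w-\hat g/L)-F_s(w)\le\frac{\|\hat g-\nabla F_s(w)\|^2-\|\nabla F_s(w)\|^2}{2L}\le-\frac{3}{8L}\|\nabla F_s(w)\|^2 .$$
Both conclusions now follow from (3). $\square$

Put $\beta=\pi/8=\sigma^2/r^2$. For the analysis, we attach a nonempty group $G\subseteq[S]$ to every pair $(A,w)$. We maintain that the groups partition $[S]$ and that
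$$\begin{aligned}&\mathcal P_s(A)\ge1-(S-|G|)\beta\quad\text{and}\quad F_s(w)-F_s^*\le E_0&&(s\in G),\\&\mathcal P_s(A)\le\beta&&(s\notin G).\end{aligned}\tag{5}$$
This holds initially with $G=[S]$. Consider one iteration, conditionally on the past.

**Sampling errors.** Let $M=\mathbb E\hat M$. We have $\mathbb E\|\hat M-M\|_F^2\le\Lambda^4/B$ and $\Lambda^2/\sigma^2\le E_0/\eta+8d$. So $\|\hat M-M\|\le\sigma^2$ except with probability $(E_0/\eta+8d)^2/B$.

For the second batch, apply DKW to the variable that equals $\phi_i$ on $A$ and $+\infty$ elsewhere. Except with probability $2Se^{-B\pi^2/128}$, all frequencies in step 2 are within $\pi/8$ of their probabilities.

By (1), these failure probabilities sum to at most $\zeta/2$ over $T_0$ rounds. Assume that no failure occurs.

**The subspace.** Lemma 1 gives
$$M\preceq\sum_j\pi_j\nabla F_j(w)\nabla F_j(w)^\top+\sigma^2I.$$
If $d>S$, the $(S+1)$-st largest eigenvalue of $M$ is therefore at most $\sigma^2$. By Weyl's inequality, every unit vector $x$ orthogonal to all the $v_i$ satisfies $x^\top Mx\le3\sigma^2$.

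Fix such an $x$ and $s\in G$. By (3) and (5), $\|\nabla F_s(w)\|\le\sqrt{2LE_0}$. Chebyshev's inequality then shows that, with $\mathcal P_s$-probability at least $1/2$, both $\|g\|\le\Lambda$ and $|\langle g-\nabla F_s(w),x\rangle|\le2\sigma$ hold. Therefore
$$\tfrac\pi2\big(|\langle\nabla F_s(w),x\rangle|-2\sigma\big)_+^2\le3\sigma^2 .$$
So the component of $\nabla F_s(w)$ orthogonal to the $v_i$ has norm at most $5\sigma/\sqrt\pi$. If $d\le S$, this component is zero.

**The sets $H_i$.** Fix $i$ and put $m_s=\langle\nabla F_s(w),v_i\rangle$. By Lemma 1, $\mathcal P_s(|\phi_i-m_s|>r)\le\beta$. For $s\in G$, (5) gives
$$Q(A,\ |\phi_i-m_s|\le r)\ge\pi(1-S\beta)\ge7\pi/8.$$
If $x$ is farther than $2r$ from every $m_s$ with $s\in G$, then every cluster gives probability at most $\beta=\pi/8$ to $A\cap\{|\phi_i-x|\le r\}$. Allowing for the sampling error, we conclude that
$$\{m_s:s\in G\}\subseteq H_i\subseteq\bigcup_{s\in G}[m_s-2r,m_s+2r].\tag{6}$$

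**If a split occurs.** By (6), every $m_s$ with $s\in G$ is farther than $2r$ from $\theta$. Since $\min H_i<\theta-2r$ and $\max H_i>\theta+2r$, (6) also shows that there are such means on both sides of $\theta$. Divide $G$ into two nonempty groups accordingly. Each cluster in $G$ puts probability at most $\beta$ on the wrong side of $\theta$. Both groups are smaller than $G$, so (5) holds for the two new pairs.

**If no split occurs.** By (6), every point of $[\min H_i,\max H_i]$ is within $4r$ of some $m_s$ with $s\in G$. This interval thus has length at most $8Sr$, and it contains all these means. Hence, simultaneously for all $s\in G$,
$$\|\hat g-\nabla F_s(w)\|\le8S^{3/2}r+5\sigma/\sqrt\pi\le28S^{3/2}\sigma/\sqrt\pi\le\tau_0,$$
where the last step is (2). Lemma 4 therefore applies to every risk in the group, and a move preserves (5).

If the pair is closed, then $\|\nabla F_s(w)\|\le\mu\delta/4$ for all $s\in G$. By (3), $\|w-c_s^*\|\le\delta/4$ and $F_s(w)-F_s^*\le D/32$. The separation of the optima forces $|G|=1$.

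**Counting rounds.** There are at most $S-1$ splits and $S$ closures. By Lemma 4, the pairs whose groups contain a given $s$ make $O(\kappa\log(2+LE_0/\tau_0^2))$ moves in total. Since $LE_0/\tau_0^2=256\kappa E_0/D$ and an iteration takes two rounds, the phase ends within $T_0$ rounds. It outputs one good center for each cluster. $\blacksquare$

### A.5 Proof of Theorem 3

In case 1, Theorem 2 supplies good centers with probability at least $1-\zeta/2$, and (2) implies $p\le\pi/3072$. It remains to analyze Phase II.

As long as the centers are good, Theorem 1 and (1) show that all estimates in a round have error at most $\tau$, except with probability $\zeta/(2T_1)$. In that event, Lemma 4 shows that no risk increases, so the centers remain good. With probability at least $1-\zeta/2$, this holds throughout the first $T_1$ rounds.

A center that has moved $t$ times has excess risk at most $(D/32)e^{-t/(2\kappa)}$. By (3), its squared gradient norm is at most $LDe^{-t/(2\kappa)}$. A frozen center has squared gradient norm at most $16\tau^2$. Substituting $\eta=D\sqrt p$ and $\epsilon=192p/\pi$ into the three tolerances gives the three stated floors.

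Finally, $\tau^2\ge\Phi$ for each rule. By Lemma 4, a center that has moved $t$ times can move again only if $(D/32)e^{-t/(2\kappa)}>2Dp^2$. This requires $t<4\kappa\log(1/p)-8$, so all centers freeze within $T_1$ rounds. $\blacksquare$

### A.6 Proof of Theorem 4

We construct two instances, I and II, that give the algorithm identical inputs.

**The loss.** Put $q_0=p/144^2$. For a number $q\in(0,1)$ chosen below, let $J=\eta/(4\sqrt q)$. Define $\omega>0$ by $J\omega^2=L/4$ in parts (a) and (c), and by $qJ\omega^2=L/4$ in part (b). Clusters 1 and 2 are supported on examples $(z_1,z_2)\in\{0,1\}^2$, with
$$l(w;z)=\mu\sum_{i\ne2}w_i^2+\frac L4w_2^2-36Dz_1\sin\frac{w_1}{6\delta}-Jz_2\sin(\omega w_2).$$
Each cluster $j\ge3$ is a point mass on a separate example with loss $\mu\|w-(10j\delta,0,\dots,0)\|^2$.

**Instances for (a) and (b).** Let $m=q_0/2$, $\lambda=1-(S-1)\pi\ge\frac12+\pi$, and $q=m/(\pi+m)$. Every client puts mass $\pi$ on $(0,0)$, mass $m$ on $(0,1)$, mass $\lambda-m$ on $(1,0)$, and mass $\pi$ on each cluster $j\ge3$.

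In both instances, $(0,0)$ belongs to cluster 1 and $(1,0)$ belongs to cluster 2. In instance I, the example $(0,1)$ belongs to cluster 2, where its share is $m/\lambda\le\min(q_0,q)$. In instance II, it belongs to cluster 1, where its share is $q$. Assumption 3 holds in both instances, and $q\ge m/(2\pi)\ge p/(C\pi)$.

**Instances for (c).** Let $q=q_0$. In instance I, $\mathcal P_1$ and $\mathcal P_2$ are the point masses at $(0,0)$ and $(1,1)$, and the weights are the prescribed ones. In instance II, replace $\mathcal P_1$ by $(1-q)\mathcal P_1+q\mathcal P_2$ and use
$$u'_{k1}=\frac{u_{k1}}{1-q},\qquad u'_{k2}=u_{k2}-\frac{q\,u_{k1}}{1-q}.$$
No client's distribution changes. Since $u_{k2}\ge p\,u_{k1}$, no weight changes by more than 1%.

**Verifying the assumptions.** In clusters 1 and 2 of every instance, $\operatorname{Var}z_1\le q_0$ and $\operatorname{Var}z_2\le q$. The standard deviation of $l(w;z)$ is therefore at most $36D\sqrt{q_0}+J\sqrt q=\eta/2$. This gives Assumption 2.

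The Hessians of $F_1$ and $F_2$ are diagonal. The first entry lies in $[\mu,3\mu]$, the second lies in $[L/4,3L/4]$, and the others equal $2\mu$. In (b) this uses $\mathbb Ez_2\le q$. In (a) and (c), the same bounds hold for every sample loss. Since $\kappa\ge4$, Assumption 1 holds, as does Assumption 4 in (a) and (c).

The first partial derivative of either risk at $w_1=0$ is $-6\mu\delta\,\mathbb Ez_1$. The first coordinate of its minimizer thus lies in $[2\delta\,\mathbb Ez_1,\,6\delta\,\mathbb Ez_1]$. We have $\mathbb Ez_1\le q_0$ in cluster 1 and $\mathbb Ez_1\ge1-q_0$ in cluster 2, so all optima are $\delta$-separated.

Corresponding risks in I and II differ uniformly by at most $36Dq_0+Jq\le\eta/2$. The optima of I therefore have excess risk at most $\eta\le D/32$ in II. We give them to the algorithm as good initial centers in both instances.

**No output suits both instances.** The derivative $\partial F_1/\partial w_2$ equals $Lw_2/2$ in I, and $Lw_2/2-qJ\omega\cos(\omega w_2)$ in II. Both functions have slope in $[L/4,L]$. Their zeros are consequently at least $qJ\omega/L$ apart, and at every point one of the two has absolute value at least $qJ\omega/8$.

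The output has the same distribution in I and II. In one of them, with probability at least $1/2$,
$$\|\nabla F_1(\hat c_1)\|^2\ge\frac{q^2J^2\omega^2}{64}=\frac{L\eta}{1024}\cdot\begin{cases}q^{3/2}&\text{in (a) and (c)},\\q^{1/2}&\text{in (b)}.\end{cases}$$
Substituting $\eta=D\sqrt p$ and the values of $q$ proves all three parts. $\blacksquare$

### A.7 Proof of Corollary 1

With good initial centers, the Clip and Difference bounds of Theorem 3 match parts (a) and (b) of Theorem 4.

Without initial centers, the upper bound is case 1 of Theorem 3. For the lower bound, note that (2) implies $LDp^2/\pi^{3/2}\le\mu^2\delta^2/25$. By (3), any list of centers with at most this error lies within $\delta/5$ of the optima, up to relabeling. Matching each entry to the nearest good initial center then recovers its correct label. An algorithm that beat the lower bound up to relabeling would therefore contradict Theorem 4(a). $\blacksquare$
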